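\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\fM}{\mathfrak M}
\newcommand{\emp}{\operatorname{emp}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reinforcement Learning with General Utilities Reduces to Standard RL\\ Exactly When a Dual Critic Is Learnable}
\author{Claude}
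\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with general utilities maximizes a concave functional of the occupancy measure. We determine which Lipschitz concave utilities can be optimized through a black-box reduction to standard RL. A \emph{dual critic} is a procedure that takes i.i.d.\ samples from a distribution and returns a linear upper bound on the utility that is nearly tight at that distribution. Given any $n$-sample dual critic, we find a near-optimal policy with $\cO(nH^2\log A/\epsilon^2)$ calls to any standard RL algorithm, where $H$ is the horizon and $A$ the number of actions. The state space and the dynamics are arbitrary, and the utility needs no smoothness. The key tool is an isolation lemma: random action bonuses shared by all states stabilize the optimal policy of every MDP. Conversely, on countable spaces, every black-box reduction that does not search through the actions yields a dual critic. When outcomes are bit strings, a polynomial-sample critic exists exactly when the value of the utility can be estimated from polynomially many samples. On infinite spaces estimation is strictly weaker. Finally, we construct a class of MDPs in which standard RL takes $\tO(\epsilon^{-2})$ episodes and the critic takes $\cO(\epsilon^{-2})$ samples, yet optimizing the utility takes $\Omega(\epsilon^{-4})$ episodes.
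\end{abstract}

\section{Introduction}

The objective of standard reinforcement learning (RL) is linear in the occupancy measure $\lambda_\pi$ of the policy. Imitation, pure exploration and fairness lead instead to reinforcement learning with general utilities (RLGU),
\[
\max_\pi\ F(\lambda_\pi),
\]
with $F$ concave \citep{hazan2019,zhang2020}. Standard RL is learnable in many classes of large MDPs, and one would like RLGU to inherit all of these results. \citet{zahavy2021} proposed this as a principle: any RL algorithm should serve as a subroutine for any concave utility. They proved it for finite MDPs, given a no-regret player that proposes rewards.

The difficulty lies in large state spaces. There the occupancy measure cannot be estimated, and a no-regret reward player may fail to exist even for simple utilities (Remark~\ref{r:examples}). Guarantees have therefore been obtained one setting at a time. In particular, \citet{naskar2026} learn only the dual variable of the utility, using a neural critic. They obtain $\tO(\epsilon^{-2})$ sample complexity above an approximation floor, under curvature and conditioning assumptions on the actor and the critic.

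In this work we show that the dual critic characterizes the problem. Learning it from i.i.d.\ samples involves no MDP. If this can be done, then RLGU is learnable in every finite-action class in which standard RL is. If it cannot, then no black-box reduction does better than exhaustive search.

\paragraph{Technical novelty: isolating a policy with $HA$ random numbers.}
A critic trained on the current policy says nothing about the next one, because an RL algorithm may answer a slightly different reward with a completely different policy. We add an independent exponential bonus to each step--action pair, the same in all states. A convexity argument bounds the probability of meeting a near-tie along the optimal trajectory, with no union bound over states (Lemma~\ref{l:isolation}). The expected optimal value then becomes a smooth function of the reward in the supremum norm.

\paragraph{Technical novelty: extracting a critic from a reduction.}
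We run an arbitrary reduction on a bandit whose arms all produce the empirical measure of a sample, except for one hidden arm that produces the posterior mean given that sample. The rewards that the reduction can compute do not distinguish the two measures. Their difference in utility bounds the Bayes risk of critic learning, so a successful reduction forces this risk to be small.

\paragraph{Contributions:}
\begin{itemize}
\item We prove that a learnable dual critic is sufficient (Theorem~\ref{t:main}) and necessary (Theorem~\ref{t:converse}) for reducing RLGU to standard RL. Neither bound depends on the number of states.
\item For outcomes of $b$ bits, we show that RLGU is polynomially learnable wherever RL is if and only if the value of $F$ is polynomially estimable (Corollary~\ref{c:bits}). This statement is not restricted to black-box algorithms. On infinite spaces, an estimable utility can fail to have a critic (Theorem~\ref{t:separation}).
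\item We show that the rate $\epsilon^{-2}$ does not transfer from RL to RLGU in general (Theorem~\ref{t:quartic}), and that learnability itself does not transfer without concavity (Proposition~\ref{p:convex}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Scope of RLGU guarantees. The third and fourth rows attain $\tO(\epsilon^{-2})$ up to approximation errors. Our general bound has a larger exponent, which is unavoidable by Theorem~\ref{t:quartic}.}
\label{tab:scope}
\begin{tabular}{lllc}
\toprule
Reference & Environments & Requirement on the utility & Converse\\
\midrule
\citet{hazan2019} & planning and density oracles & smooth & no\\
\citet{zahavy2021} & finite, with an RL oracle & no-regret reward player & no\\
\citet{naskar2026} & Fisher and transfer conditions & smooth, strongly concave dual & no\\
\citet{lin2026} & linear MDPs & smooth, separable & no\\
\midrule
\textbf{This work} & any, with an RL oracle & learnable dual critic & \textbf{yes}\\
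\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\paragraph{Reductions to standard RL:}
\citet{abbeel2004} and \citet{syed2007} reduce feature matching to RL. \citet{hazan2019} use Frank--Wolfe steps with an occupancy estimate, and \citet{zahavy2021} unify these methods as a game. With a best-responding RL oracle, the game requires the dual variable to be learnable \emph{online}. We require only learning from i.i.d.\ samples. \citet{miryoosefi2022} reduce convex constraints to the stronger primitive of reward-free RL.

\paragraph{Large-state RLGU:}
\citet{barakat2023} approximate the occupancy measure linearly, \citet{lin2026} treat linear MDPs with exploration, and \citet{naskar2026}, our starting point, train a dual critic within natural policy gradient. Table~\ref{tab:scope} compares the scope of these approaches.

\paragraph{Perturbation and best-response oracles:}
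Our actor follows the perturbed leader \citep{kalai2005}, analyzed as smoothing \citep{abernethy2014}, and Lemma~\ref{l:isolation} is in the spirit of \citet{mulmuley1987}. The closest result for MDPs is that of \citet{wang2020}, who refine \citet{evendar2009}. They perturb each state--action pair of a finite MDP independently and use this independence to prove stability. In general games, best-response oracles alone are weak \citep{hazankoren2016}, and the positive results of \citet{assos2023} assume online learnability.

\paragraph{General learning theory:}
Critic learning is an instance of the general learning setting studied by \citet{shalev2010}, whose subsampling argument underlies Lemma~\ref{l:mixture}. Theorem~\ref{t:separation} uses the complexes of \citet{js2003,js2006}, which \citet{brukhim2022} introduced to learning theory.

\section{Problem Setup}

An environment is an episodic MDP with a standard Borel state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, horizon $H$, and unknown initial law and transition kernels. Policies may be randomized and history dependent, so mixtures of policies are policies. The learner knows weights $w_h\ge0$ with $\sum_hw_h=1$ and a map $\phi$ from $\mathcal S\times\mathcal A$ to a standard Borel \emph{outcome space} $\cX$. The occupancy measure is
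\[
\lambda_\pi=\sum_{h=1}^Hw_h\,\PP_\pi\big(\phi(s_h,a_h)\in\cdot\,\big).
\]
One episode of $\pi$ gives one sample from $\lambda_\pi$. Taking $\phi$ to be the identity, $w_h\propto\gamma^{h}$ and $H\ge\log(1/\epsilon)/(1-\gamma)$ recovers the discounted occupancy within $\epsilon$ in total variation. We write $\ip r\mu=\int r\,d\mu$, and $\emp(x_1,\dots,x_m)$ for an empirical measure. All functions and algorithms are measurable.

Let $\cD$ be a convex set of probability measures on $\cX$ containing all occupancies, and let $F:\cD\to[0,1]$. Put $F^*=\sup_\pi F(\lambda_\pi)$. The \emph{gap} of an algorithm with output $\widehat\pi$ is $F^*-\E F(\lambda_{\widehat\pi})$. The convex set of \emph{dual rewards} is
\[
\cR=\big\{r:\cX\to[0,1]\ :\ \ip r\nu\ge F(\nu)\text{ for all }\nu\in\cD\big\}.
\]

\begin{assump}[Lipschitz Concave Utility]\label{a:utility}
$F(\mu)=\inf_{r\in\cR}\ip r\mu$ for every $\mu\in\cD$.
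\end{assump}

This assumption is in force except in Proposition~\ref{p:convex}. It implies that $F$ is concave and that $|F(\mu)-F(\nu)|\le\TV(\mu,\nu)$. Every concave utility with uniformly bounded supergradients satisfies it after an affine rescaling, because its tangent functions are then uniformly bounded.

\subsection{Standard RL as an Oracle}

A reward is a sequence $u=(u_h)_{h\le H}$ of bounded functions on $\mathcal S\times\mathcal A$. Define
\[
J(\pi,u)=\E_\pi\sum_hu_h(s_h,a_h),\qquad V(u)=\max_\pi J(\pi,u),\qquad \|u\|=\sum_h\|u_h\|_\infty.
\]
Call $u$ \emph{normalized} if $u\ge0$ and $\|u\|\le1$. A bounded function $r$ on $\cX$ induces the reward $\tilde r_h=w_h\,r\circ\phi$, which satisfies $J(\pi,\tilde r)=\ip r{\lambda_\pi}$ and $\|\tilde r\|\le\|r\|_\infty$.

\begin{definition}[Oracle and Reduction]
A \emph{$\delta$-oracle} maps each normalized reward $u$ to a random policy $\pi$ with $\E[V(u)-J(\pi,u)]\le\delta$, using fresh randomness at each call. A \emph{$(B,L,\delta)$-reduction} runs at most $B$ episodes of its own and makes at most $L$ oracle calls. Its guarantee must hold for every $\delta$-oracle.
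\end{definition}

For a class $\fM$ of environments, let $N_\fM(\delta)$ be the number of episodes needed to implement a $\delta$-oracle on all of $\fM$. This is the sample complexity of standard RL with a known reward. Let $N_{\fM,F}(\epsilon)$ be the number of episodes needed to achieve gap $\epsilon$ for $F$.

A \emph{bandit} with arm laws $\nu_1,\dots,\nu_A$ on $\cX$ is the environment with $H=2$, a fixed first state, $s_2\sim\nu_{a_1}$, $w=(0,1)$ and $\phi(s_2,a_2)=s_2$. A policy that pulls arm $a$ with probability $q_a$ has occupancy $\sum_aq_a\nu_a$.

\subsection{Dual Critics}

\begin{definition}[Dual Critic]
An \emph{$(n,\epsilon_c)$-critic} maps $n$ i.i.d.\ samples from any $\mu\in\cD$ to a function $\widehat r\in\cR$ such that $\E\ip{\widehat r}\mu\le F(\mu)+\epsilon_c$. Let $n_F(\epsilon_c)$ be the least $n\ge1$ for which one exists, and $\infty$ if none does.
\end{definition}

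In the notation of \citet{naskar2026}, dual rewards correspond to the functions $r-\Psi(r)$, and $\epsilon_c$ is the suboptimality in their dual objective.

\begin{remark}[Examples]\label{r:examples}
Suppose that $\cR_0\subseteq\cR$ has pseudo-dimension $d$ and attains the infimum in Assumption~\ref{a:utility} up to $\epsilon_{\rm app}$. By uniform convergence, empirical minimization over $\cR_0$ is a critic with $\epsilon_c=\epsilon_{\rm app}+\cO(\sqrt{d/n})$. This covers ReLU networks of fixed architecture with unrestricted weights \citep{bartlett2019}.

Such utilities need not have a no-regret reward player. Let $\cD$ contain all laws of a pair $(y,z)\in[0,1]\times\{0,1\}$, and let $F(\mu)$ be the least error of a threshold rule that predicts $z$ from $y$. Maximizing $F$ hides a protected attribute $z$. Here $n_F(\epsilon)=\cO(\epsilon^{-2})$. But every $r\in\cR$ has $r(y,0)+r(y,1)\ge1$, so an adversary that bisects the interval forces regret $T/2$ in $T$ rounds.
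\end{remark}

\section{Algorithm}

Fix $\epsilon\in(0,1)$ and an $(n,\epsilon_c)$-critic, and set
\begin{equation}\label{e:parameters}
\sigma=\frac{\epsilon}{H(1+\log A)},\qquad K=\left\lceil\frac{256H^2(1+\log A)}{\epsilon^2}\right\rceil,\qquad \delta=\frac{\epsilon}{4K}.
\end{equation}

\subsection{Perturbed Actor}

A \emph{bonus table} $\xi$ consists of $HA$ independent exponential variables $\xi_{h,a}$ of mean $\sigma$. We regard it as the reward $\xi_h(s,a)=\xi_{h,a}$. The expected maximum of $A$ such variables is $\sigma\sum_{j\le A}1/j$, so $\E\|\xi\|\le\epsilon$.

For $r\in\cR$, the subroutine $\textsc{Actor}(r)$ draws a fresh table and returns the oracle's answer to the normalized reward $(\tilde r+\xi)/(1+\|\xi\|)$.

\subsection{Dual Update}

Each round trains the critic on the outcomes of the perturbed actor and averages the result into the current reward.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
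\textbf{Algorithm 1: Perturbed Actor with a Dual Critic}
\begin{enumerate}
\item Set $r_1\equiv1$. For $k=1,\dots,K$:
\begin{enumerate}
\item Call $\textsc{Actor}(r_k)$ $n$ times and draw one outcome from each returned policy.
\item Apply the critic to these $n$ outcomes to obtain $\widehat r_k\in\cR$.
\item Set $r_{k+1}=(1-\eta_k)r_k+\eta_k\widehat r_k$, where $\eta_k=2/(k+1)$.
\end{enumerate}
\item Draw an index $\kappa\in[K]$ with probabilities $\alpha_k=2k/(K(K+1))$.
\item Call $\textsc{Actor}(r_\kappa)$ $\lceil n/\epsilon\rceil$ times and output the uniform mixture of the returned policies.
\end{enumerate}
\end{minipage}}

\section{Assumptions and Main Results}

\begin{assump}[Standard RL]\label{a:oracle}
A $\delta$-oracle is available, with $\delta$ as in \eqref{e:parameters}.
\end{assump}
\begin{assump}[Learnable Critic]\label{a:critic}
An $(n,\epsilon_c)$-critic is available.
\end{assump}

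\paragraph{Discussion of assumptions.}
Assumption~\ref{a:oracle} concerns only the environment, and Assumption~\ref{a:critic} only the utility and its domain. No coverage or compatibility condition links them. The oracle may break near-ties adversarially, and the critic may be discontinuous in its data. The oracle must accept step-dependent rewards, but only those of the form submitted by $\textsc{Actor}$.

\begin{theorem}[A critic suffices]\label{t:main}
Under Assumptions~\ref{a:utility}--\ref{a:critic}, in every environment, Algorithm~1 runs $Kn$ episodes, makes at most $2Kn$ oracle calls, and returns a policy with
\[
F^*-\E F(\lambda_{\widehat\pi})\le2\epsilon_c+4\epsilon.
\]
\end{theorem}

\begin{remark}[Sample Complexity]\label{r:samples}
For every class $\fM$ with horizon $H$ and $A$ actions, Theorem~\ref{t:main} gives
\[
N_{\fM,F}(6\epsilon)\le2K\,n_F(\epsilon)\,\big(1+N_\fM(\delta)\big).
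\]
If the RL algorithm collects its $N$ episodes without looking at the reward, the bound improves to $K(n_F(\epsilon)+N)$; see Appendix~\ref{app:main}. Each submitted reward combines at most $K$ critic outputs and $HA$ numbers, so the reduction runs in polynomial time whenever its two subroutines do. We do not claim that the powers of $1/\epsilon$ and $H$ are optimal.
\end{remark}

For the remaining results, $\cX$ is countable and $\cD$ consists of all probability measures on $\cX$.

\begin{theorem}[A critic is necessary]\label{t:converse}
Let $\epsilon,\delta\in(0,1)$, $L\ge1$ and $A\ge(B+1)/\epsilon$. If some $(B,L,\delta)$-reduction has gap at most $\epsilon$ on all $A$-armed bandits, then
\[
n_F(3\epsilon)\le\left\lceil\frac{2B}{\delta}+\frac{2}{\delta^2}\log\frac{2L}{\epsilon}\right\rceil.
\]
\end{theorem}

The two theorems together give a dichotomy.

\begin{cor}[Characterization]
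Exactly one of the following holds.
\begin{enumerate}
\item $n_F(\epsilon)<\infty$ for all $\epsilon>0$. Then every gap $\epsilon$ is achieved, in all environments, by a reduction with $B$, $L$ and $1/\delta$ all of order $\cO_{F,\epsilon}(H^2\log A)$.
\item $n_F(3\epsilon)=\infty$ for some $\epsilon>0$. Then every reduction with gap $\epsilon$ needs $B>\epsilon A-1$ episodes already on bandits, however large $L$ is and however small $\delta>0$ is.
\end{enumerate}
\end{cor}

It remains to ask which utilities have a critic. Let $m_F(\epsilon)$ be the least $m$ such that $\E F(\emp(x_1,\dots,x_m))\ge F(\mu)-\epsilon$ for i.i.d.\ samples from every $\mu$.

\begin{theorem}[Finite outcome spaces]\label{t:finite}
Let $\cX$ be finite and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Put $T=\lceil m_F(\epsilon)\log(2|\cX|)/\epsilon^2\rceil$. Then $n_F(2\epsilon)\le T$, and for every $\delta$ there is a $(T,T,\delta)$-reduction with gap at most $\delta+4\epsilon$ in all environments.
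\item[(b)] Suppose that $B\ge1$ samples suffice to estimate $F(\mu)$ with expected absolute error $\epsilon$ for all $\mu$, or that $B$ episodes and no oracle suffice for gap $\epsilon$ on all $\lceil1/\epsilon\rceil$-armed bandits. Then $m_F(3\epsilon)\le\lceil B^2/\epsilon\rceil$.
\end{enumerate}
\end{theorem}

Part (a) needs oracle accuracy only of order $\epsilon$ and does not depend on $H$ or $A$. Unlike Theorem~\ref{t:main}, it makes no claim about running time.

\begin{cor}[Optimization is equivalent to evaluation]\label{c:bits}
For utilities $F_b$ on $\cX=\{0,1\}^b$, $b\ge1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $F_b(\mu)$ can be estimated within $\epsilon$ from $\poly(b,1/\epsilon)$ samples;
\item[(ii)] $n_{F_b}(\epsilon)\le\poly(b,1/\epsilon)$;
\item[(iii)] $N_{\fM,F_b}(\epsilon)\le\poly(b,1/\epsilon)\,(1+N_\fM(\epsilon/2))$, with one polynomial for all classes $\fM$.
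\end{enumerate}
\end{cor}

Some dependence on $|\cX|$ in Theorem~\ref{t:finite}(a) is necessary.

\begin{theorem}[Evaluation is not enough on infinite spaces]\label{t:separation}
There is a utility on a countable space with $m_F(\epsilon)=\tO(\epsilon^{-3})$ and $n_F(\epsilon)=\infty$ for every $\epsilon<1/2$.
\end{theorem}

The last two results hold against all algorithms, whether black-box or not.

\begin{theorem}[The rate is not preserved]\label{t:quartic}
There are a class $\fM$ with $H=4$ and a utility $F$ such that, as $\epsilon\to0$,
\[
N_\fM(\epsilon)=\cO\big(\epsilon^{-2}\log(1/\epsilon)\big),\qquad n_F(\epsilon)\le\lceil\epsilon^{-2}\rceil,\qquad N_{\fM,F}(\epsilon)=\Omega(\epsilon^{-4}).
\]
\end{theorem}

Thus the product of the two complexities in Remark~\ref{r:samples} cannot be replaced by their sum, and the exponent $4$ that \citet[Lemma 2]{zahavy2021} obtain with approximate best responses cannot be lowered for general classes.

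\begin{prop}[Concavity is needed]\label{p:convex}
On $\{0,1\}^b$ there is a convex, $1$-Lipschitz utility $G$ that can be estimated from $\cO(b/\epsilon^2)$ samples, and a class $\fM$ of bandits with $N_\fM(\delta)=\cO(\delta^{-2}\log(2/\delta))$, such that $N_{\fM,G}(1/4)\ge2^{b-1}-2$.
\end{prop}

\section{Proof Outline}

Steps 1--3 give Theorem~\ref{t:main}, and Step 4 gives Theorem~\ref{t:converse}. The potential is the smoothed optimal value
\[
\Phi(r)=\E\,V(\tilde r+\xi).
\]
For $r\in\cR$ we have $\Phi(r)\ge V(\tilde r)\ge F^*$.

\paragraph{Step 1. Isolation:}
Let $\pi^v$ be the deterministic Markov policy that is greedy for the optimal action values of a reward $v$, with ties broken by the smallest index. Let $P^v$ be its trajectory law.

\begin{lemma}[Isolation]\label{l:isolation}
In every environment and for all bounded rewards $u,g$,
\[
\E\,\TV\big(P^{u+\xi},P^{u+g+\xi}\big)\le16H\|g\|/\sigma.
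\]
Consequently, with $\beta=64H/\sigma$, all bounded functions $r,f$ on $\cX$ satisfy
\begin{equation}\label{e:smooth}
\Phi(r+f)+\Phi(r-f)-2\Phi(r)\le\beta\|f\|_\infty^2.
\end{equation}
\end{lemma}

\paragraph{Step 2. Dual Descent:}
The mean occupancy of the actor is an approximate subgradient of $\Phi$, and the critic approximately minimizes the corresponding linear function over $\cR$. Algorithm~1 is therefore a Frank--Wolfe method on the dual rewards with an inexact oracle \citep{jaggi2013,devolder2014}.

\begin{lemma}[One Dual Step]\label{l:step}
Let $r\in\cR$, and let $\pi$ be a random policy, jointly distributed with a bonus table $\xi$. Put $\mu=\E\lambda_\pi$ and $e=\E[V(\tilde r+\xi)-J(\pi,\tilde r+\xi)]$. For all $r'\in\cR$ and $\eta\in[0,1]$,
\[
\Phi\big((1-\eta)r+\eta r'\big)\le(1-\eta)\Phi(r)+\eta\big(\ip{r'}\mu+\epsilon\big)+2e+\beta\eta^2.
\]
\end{lemma}

Since $\Phi$ cannot fall below $F^*$, the mean occupancies must have utility close to $F^*$ on average.

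\paragraph{Step 3. A Finite Mixture:}
Sampling from a mean occupancy takes a new oracle call in each episode. The critic shows that a fixed finite mixture is nearly as good.

\begin{lemma}[Finite Mixtures]\label{l:mixture}
Let $\nu_1,\dots,\nu_m$ be i.i.d.\ random elements of $\cD$ with mean $\mu\in\cD$. If an $(n,\epsilon_c)$-critic exists, then
$\E F\big(\frac1m\sum_i\nu_i\big)\ge F(\mu)-\epsilon_c-n/m$.
\end{lemma}

\paragraph{Step 4. The Converse:}
A minimax argument expresses critic learning through posterior means.

\begin{lemma}[Bayes Criterion]\label{l:bayes}
Let $\cX$ be countable. Suppose that for every finitely supported prior on $\mu$, with $Z\sim\mu^{T}$ and $\bar\mu=\E[\mu\mid Z]$, we have $\E F(\bar\mu)\le\E F(\mu)+\epsilon_c$. Then a $(T,\epsilon_c)$-critic exists.
\end{lemma}

A reward computed from a few entries of $Z$ has nearly the same mean under $\emp(Z)$ and under $\bar\mu$. An approximate oracle can therefore conceal an arm with law $\bar\mu$ among arms with law $\emp(Z)$. If the reduction still succeeds, the concealed arm cannot have been much better, which is the hypothesis of Lemma~\ref{l:bayes}.

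\appendix

\section{Isolation: Proof of Lemma~\ref{l:isolation}}

The first bound is trivial if $4\|g\|>\sigma$ or $g=0$, so assume $0<4\|g\|\le\sigma$ and put $\tau=2\|g\|$. Let $Q^v_h$ be the optimal action-value functions of a reward $v$, and let $\Gamma_h^v(s,a)=\max_{a'}Q_h^v(s,a')-Q_h^v(s,a)$. Define the probabilities that $a$ is played at step $h$, and that it narrowly loses there:
\[
p_{h,a}(v)=P^v(a_h=a),\qquad t_{h,a}(v)=P^v\big(a_h\ne a,\ \Gamma^v_h(s_h,a)\le\tau\big).
\]

\emph{A small bonus converts near-ties into wins.} Fix $(h,a)$ and drop these subscripts. Let $v'$ be $v$ with $2\tau$ added to action $a$ at step $h$ in every state. Let $\pi'$ follow $\pi^v$, except that at step $h$ it plays $a$ whenever $\Gamma_h^v(s_h,a)\le\tau$. The law of $s_h$ is unchanged, and $\pi'$ acts optimally for $v$ after step $h$. Hence $J(\pi',v)\ge V(v)-\tau t(v)$, and $\pi'$ plays $a$ at step $h$ with probability $p(v)+t(v)$. It follows that
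\[
V(v)+2\tau p(v)+\tau t(v)\le J(\pi',v')\le V(v')=J(\pi^{v'},v)+2\tau p(v')\le V(v)+2\tau p(v').
\]
Therefore
\begin{equation}\label{e:ties}
t(v)\le2\big(p(v')-p(v)\big).
\end{equation}

\emph{A small bonus changes little on average.} If $X$ is exponential with mean $\sigma$ and $\psi\ge0$, a change of variables gives $\E\psi(X+2\tau)\le e^{2\tau/\sigma}\E\psi(X)$. Take $v=u+\xi$ and apply this to the coordinate $\xi_{h,a}$. We get $\E p(v')\le e^{2\tau/\sigma}\E p(v)$. Now sum \eqref{e:ties} over $(h,a)$, using $\sum_ap_{h,a}=1$ and $e^x-1\le2x$ on $[0,1]$:
\begin{equation}\label{e:sumties}
\E\sum_{h,a}t_{h,a}(u+\xi)\le2H\big(e^{2\tau/\sigma}-1\big)\le16H\|g\|/\sigma.
\end{equation}

\emph{Trajectories separate only at near-ties.} Backward induction gives $|Q_h^{v+g}-Q_h^v|\le\|g\|$. The action $a=\pi_h^{v+g}(s)$ therefore satisfies $\Gamma^v_h(s,a)\le\tau$. Couple the trajectories of $\pi^v$ and $\pi^{v+g}$ until the policies first disagree. This gives $\TV(P^v,P^{v+g})\le\sum_{h,a}t_{h,a}(v)$, and \eqref{e:sumties} proves the first claim.

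For the second claim, $V(v+g)\le V(v)+J(\pi^{v+g},g)$ implies
\[
V(v+g)-V(v)-J(\pi^v,g)\le J(\pi^{v+g},g)-J(\pi^v,g)\le2\|g\|\TV(P^v,P^{v+g}).
\]
Add the same inequality for $-g$, so that the linear terms cancel. Taking expectations with $v=\tilde r+\xi$ and $g=\tilde f$ gives \eqref{e:smooth}. \qed

\section{Dual Analysis: Proofs of Lemmas~\ref{l:step} and~\ref{l:mixture}}

\paragraph{Proof of Lemma~\ref{l:step}:}
Let $c=\E J(\pi,\xi)$, so that $c\le\E\|\xi\|\le\epsilon$. By the definition of $e$,
\begin{equation}\label{e:value}
\Phi(r)=\ip r\mu+c+e.
\end{equation}
Put $f=\eta(r'-r)$, which has $\|f\|_\infty\le\eta$. Evaluating the same random policy at $r-f$ gives
\[
\Phi(r-f)\ge\ip{r-f}\mu+c=\Phi(r)-\ip f\mu-e.
\]
By \eqref{e:smooth}, $\Phi(r+f)\le\Phi(r)+\ip f\mu+e+\beta\eta^2$. By \eqref{e:value}, $\ip f\mu\le\eta\big(\ip{r'}\mu-\Phi(r)+\epsilon+e\big)$. Combining the two proves the lemma, since $e\ge0$ and $\eta\le1$. \qed

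\paragraph{Proof of Lemma~\ref{l:mixture}:}
Let $\bar\nu=\frac1m\sum_i\nu_i\in\cD$. Draw independent uniform indices $i_1,\dots,i_n\in[m]$, draw $x_j\sim\nu_{i_j}$, and let $\widehat r$ be the critic's output on $x_1,\dots,x_n$. Given the $\nu_i$, these samples are i.i.d.\ from $\bar\nu$, so
\[
\E\ip{\widehat r}{\bar\nu}\le\E F(\bar\nu)+\epsilon_c.
\]
Now condition on the indices instead. At least $m-n$ of the $\nu_i$ were not used and are independent of $\widehat r$. For each of them, $\E\ip{\widehat r}{\nu_i}=\E\ip{\widehat r}\mu\ge F(\mu)$, because $\widehat r\in\cR$. The remaining terms are nonnegative. Hence $\E\ip{\widehat r}{\bar\nu}\ge(1-n/m)F(\mu)\ge F(\mu)-n/m$. \qed

\section{Proof of Theorem~\ref{t:main}}\label{app:main}

All $r_k$ lie in $\cR$ by convexity. Condition on the history before round $k$, and let $\mu_k$ and $e_k$ be the quantities of Lemma~\ref{l:step} for one call of $\textsc{Actor}(r_k)$. Undoing the normalization of the reward gives $e_k\le\delta\,\E(1+\|\xi\|)\le2\delta$. The measure $\mu_k$ is the occupancy of a mixture policy, so it lies in $\cD$. The $n$ outcomes of round $k$ are conditionally i.i.d.\ from $\mu_k$, and therefore
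\begin{equation}\label{e:critic}
\E\ip{\widehat r_k}{\mu_k}\le\E F(\mu_k)+\epsilon_c.
\end{equation}
Lemma~\ref{l:step} holds for all $r'\in\cR$ at once, so we may take $r'=\widehat r_k$. Multiplying by $k(k+1)$ gives
\[
k(k+1)\Phi(r_{k+1})\le(k-1)k\,\Phi(r_k)+2k\big(\ip{\widehat r_k}{\mu_k}+\epsilon\big)+2k(k+1)e_k+4\beta.
\]
Sum over $k\le K$, divide by $K(K+1)$, and take expectations. By \eqref{e:critic},
\[
F^*\le\E\Phi(r_{K+1})\le\sum_k\alpha_k\E F(\mu_k)+\epsilon_c+\epsilon+4K\delta+\frac{4\beta}{K+1}.
\]
By \eqref{e:parameters}, each of the last two terms is at most $\epsilon$. Thus $\E F(\mu_\kappa)\ge F^*-\epsilon_c-3\epsilon$.

Given the history and $\kappa$, the final policies have i.i.d.\ occupancies with mean $\mu_\kappa$. By Lemma~\ref{l:mixture}, their mixture loses at most $\epsilon_c+\epsilon$ more. The number of oracle calls is $Kn+\lceil n/\epsilon\rceil\le2Kn$. This proves Theorem~\ref{t:main}. \qed

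For the additive bound in Remark~\ref{r:samples}, collect one dataset at the start of round $k$ and use it for every call of $\textsc{Actor}(r_k)$, including the final calls. Define $\mu_k$ and $e_k$ conditionally on this dataset as well. The calls remain conditionally i.i.d. The dataset is independent of the submitted reward, so $\E e_k\le2\delta$, which is all that the proof uses.

\section{Necessity: Proofs of Lemma~\ref{l:bayes} and Theorem~\ref{t:converse}}

\paragraph{Proof of Lemma~\ref{l:bayes}:}
Each map $r\mapsto\ip r\nu$ is continuous on $[0,1]^\cX$ in the product topology, because $\nu$ is summable. So $\cR$ is compact and convex, and so is the set of all maps $c:\cX^T\to\cR$. For the same reason, the excess risk $\E_{Z\sim\mu^T}\ip{c(Z)}\mu-F(\mu)$ is continuous in $c$, and it is affine. By Lemma~\ref{l:minimax}, the least worst-case excess risk equals the supremum, over finitely supported priors, of
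\[
\min_c\ \E\ip{c(Z)}{\bar\mu}-\E F(\mu)=\E F(\bar\mu)-\E F(\mu).\eqno\qed
\]

\paragraph{Proof of Theorem~\ref{t:converse}:}
Let $T$ be the claimed bound and fix a finitely supported prior. Draw $\mu$ and $Z=(z_1,\dots,z_T)\sim\mu^T$. Put $\widehat\mu=\emp(Z)$ and $\bar\mu=\E[\mu\mid Z]$. Independently draw a uniform arm $a^*$, uniform indices $i_1,\dots,i_B\in[T]$, and the coins of the reduction.

For a normalized reward $u$, let $v_u(x)=\max_au_2(x,a)\in[0,1]$. The best return that starts with arm $a$ is $u_1(a)+\ip{v_u}{\nu_a}$. Let $\pi_u^0$ pull the first maximizer of $u_1$ and then act greedily. This policy depends only on $u$. We couple two runs of the reduction.

\begin{itemize}
\item In the \emph{null run}, every arm has law $\widehat\mu$, and episode $t$ has outcome $z_{i_t}$. The oracle returns $\pi_u^0$, which is optimal.
\item In the \emph{real run}, arm $a^*$ has law $\bar\mu$ and the other arms behave as before. The oracle returns $\pi^0_u$ if $|\ip{v_u}{\widehat\mu-\bar\mu}|\le\delta$, and an optimal policy otherwise.
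\end{itemize}
The real oracle is a $\delta$-oracle, because in the first case the value of only one arm has changed, by at most $\delta$. The runs coincide unless the null run pulls $a^*$ or submits a reward with $|\ip{v_u}{\widehat\mu-\bar\mu}|>\delta$. The null run is independent of $a^*$, so it pulls $a^*$ with probability at most $B/A$.

To bound the second event, condition on the coins and the indices, and let $I=\{i_1,\dots,i_B\}$. Fix one of the $L$ calls of the null run. Its function $v=v_u$ depends only on $(z_i)_{i\in I}$. Define
\[
Y=\frac1T\sum_{i\notin I}\big(v(z_i)-\ip v\mu\big),\qquad\text{so that}\qquad|\ip v{\widehat\mu-\mu}-Y|\le\frac BT\le\frac\delta2.
\]
Given $\mu$ and $(z_i)_{i\in I}$, the summands are independent and centered. Lemma~\ref{l:hoeffding} gives $\E e^{sY}\le e^{s^2/(8T)}$ for all $s$. By Jensen's inequality, $\bar Y=\E[Y\mid Z]$ obeys the same bound. Both $v$ and $\widehat\mu$ are functions of $Z$, so conditioning the last display on $Z$ gives $|\ip v{\widehat\mu-\bar\mu}-\bar Y|\le\delta/2$. Hence
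\[
\PP\big(|\ip v{\widehat\mu-\bar\mu}|>\delta\big)\le\PP(|\bar Y|>\delta/2)\le2e^{-T\delta^2/2}\le\epsilon/L.
\]
The runs therefore differ with probability at most $B/A+\epsilon$.

The output of the null run pulls $a^*$ with a probability $q$ whose mean is $1/A$. In the real bandit this policy has occupancy $(1-q)\widehat\mu+q\bar\mu$, and so has utility at most $F(\widehat\mu)+q$. The real bandit has $F^*\ge F(\bar\mu)$. The guarantee of the reduction now gives
\[
\E F(\bar\mu)-\epsilon\le\E F(\widehat\mu)+\frac{B+1}A+\epsilon\le\E F(\mu)+2\epsilon,
\]
where $\E F(\widehat\mu)\le\E F(\mu)$ by concavity. Lemma~\ref{l:bayes} completes the proof. \qed

\section{Finite Spaces: Proofs of Theorem~\ref{t:finite} and Corollary~\ref{c:bits}}

\paragraph{Proof of Theorem~\ref{t:finite}(a):}
We first pass from i.i.d.\ samples to adaptive ones. Let $x_1,\dots,x_T$ be adapted to any filtration, let $p_t$ be the conditional law of $x_t$ given the past, and put $\bar p=\frac1T\sum_tp_t$ and $\widehat p=\emp(x_1,\dots,x_T)$. We claim that
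\begin{equation}\label{e:adaptive}
\E|F(\bar p)-F(\widehat p)|\le2\epsilon.
\end{equation}
Let $m=m_F(\epsilon)$ and $F_m(\mu)=\E_{Z\sim\mu^m}F(\emp(Z))$, so that $F-\epsilon\le F_m\le F$. For $y\in\cX^{m-1}$, put $g_y(x)=mF(\emp(y,x))$. Since $F$ is $1$-Lipschitz, $g_y$ takes values in an interval of length one. Replacing the samples one at a time gives
\[
F_m(\mu)-F_m(\nu)=\frac1m\sum_{i=1}^m\E_{y\sim\mu^{i-1}\otimes\nu^{m-i}}\ip{g_y}{\mu-\nu}.
\]
Thus $|F(\bar p)-F(\widehat p)|\le\epsilon+\max_y|\ip{g_y}{\bar p-\widehat p}|$. For each fixed $y$, the inner product is an average of martingale differences. By Lemma~\ref{l:hoeffding}, the maximum has mean at most $\sqrt{\log(2|\cX|^{m-1})/(2T)}\le\epsilon$. This proves \eqref{e:adaptive}.

Next we construct an online reward player, following \citet{abernethy2009}. Set $W_T(x_{\le T})=-TF(\widehat p)$ and
\[
W_{t-1}(x_{<t})=\min_{r\in\cR}\max_x\big[r(x)+W_t(x_{<t},x)\big]=\max_p\big[F(p)+\E_{x\sim p}W_t(x_{<t},x)\big].
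\]
The second equality is Lemma~\ref{l:minimax}. For the process generated by the maximizers $p$, concavity and \eqref{e:adaptive} give
$W_0=\E[\sum_tF(p_t)-TF(\widehat p)]\le2\epsilon T$.
Playing the minimizers $r_t$ therefore guarantees, for every sequence of outcomes,
\begin{equation}\label{e:regret}
\frac1T\sum_tr_t(x_t)\le F(\widehat p)+2\epsilon.
\end{equation}

On i.i.d.\ samples from $\mu$, the average $\widehat r=\frac1T\sum_tr_t\in\cR$ satisfies $\E\ip{\widehat r}\mu\le\E F(\widehat p)+2\epsilon\le F(\mu)+2\epsilon$. This is the critic.

For the reduction, let $\pi_t$ be the oracle's answer to $\tilde r_t$, draw $x_t\sim p_t=\lambda_{\pi_t}$, and output the uniform mixture of the $\pi_t$. Since $V(\tilde r_t)\ge F^*$, \eqref{e:regret} and \eqref{e:adaptive} give
\[
F^*-\delta\le\frac1T\sum_t\E\, r_t(x_t)\le\E F(\widehat p)+2\epsilon\le\E F(\bar p)+4\epsilon.\eqno\qed
\]

\paragraph{Proof of Theorem~\ref{t:finite}(b):}
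Let $m=\lceil B^2/\epsilon\rceil$, $Z\sim\mu^m$ and $\widehat\mu=\emp(Z)$. Sample from $\widehat\mu$ through $B$ uniform indices drawn in advance. With probability at least $1-\epsilon/2$ the indices are distinct, and conditionally on this the samples are i.i.d.\ from $\mu$.

Apply an estimator, clipped to $[0,1]$, to these samples. Its mean is within $\epsilon$ of $\E F(\widehat\mu)$ and within $2\epsilon$ of $F(\mu)$. This proves the first case.

In the second case, give a uniform arm $a^*$ the law $\mu$ and all other arms the law $\widehat\mu$. When the indices are distinct, all outcomes are i.i.d.\ from $\mu$ whatever is pulled, so the output is independent of $a^*$. Its weight $q$ on $a^*$ thus has $\E q\le2\epsilon$. Hence $F(\mu)-\epsilon\le\E[F(\widehat\mu)+q]\le\E F(\widehat\mu)+2\epsilon$. \qed

\paragraph{Proof of Corollary~\ref{c:bits}:}
We show that each statement is equivalent to $m_{F_b}(\epsilon)\le\poly(b,1/\epsilon)$. This bound implies (i), by averaging $\lceil\epsilon^{-2}\rceil$ independent values of $F_b(\emp(Z))$. It implies (ii) and (iii) by Theorem~\ref{t:finite}(a).

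Conversely, (i) implies the bound by Theorem~\ref{t:finite}(b). So does (iii), because pulling all arms equally often gives $N_\fM(\delta)\le\poly(A,1/\delta)$ for the class of $A$-armed bandits. Finally, Lemma~\ref{l:mixture} applied to point masses gives $m_F(2\epsilon)\le\lceil n_F(\epsilon)/\epsilon\rceil$, which covers (ii). \qed

\section{An Estimable Utility without a Critic: Proof of Theorem~\ref{t:separation}}

Let $\cX$ be the vertex set of the disjoint union of the graphs $G_D$, $D\ge2$, of Lemma~\ref{l:js}. Define
\[
\omega(\mu)=\sup_{C\text{ a clique}}\mu(C),\qquad F(\mu)=1-\omega(\mu).
\]
The functions $1-\mathbf 1_C$ verify Assumption~\ref{a:utility}. Write $N[v]$ for the closed neighborhood of $v$.

\paragraph{The value is estimable.}
We use the container argument of \citet{kleitman1982}. Fix $\mu$ and an integer $k\ge1$. For a finite vertex set $S$, let
\[
U_S=\bigcap_{v\in S}N[v]\quad(U_\emptyset=\cX),\qquad W_S=\big\{v\in U_S:\mu(U_S\setminus N[v])\le1/k\big\}.
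\]

First, $\mu(W_S)\le\omega(\mu)+2/k$. This is clear if $W_S$ is a clique. Otherwise take distinct nonadjacent $v,v'\in W_S$. Their common neighbors form a clique, since there is no induced $4$-cycle. This clique has mass at least $\mu(U_S)-2/k\ge\mu(W_S)-2/k$.

Second, every clique $C$ lies in $W_S$ for some $S\subseteq C$ with $|S|\le k$. Start from $S=\emptyset$, and add to $S$ a vertex of $C\setminus W_S$ as long as one exists. We always have $C\subseteq U_S$, so each addition lowers $\mu(U_S)$ by more than $1/k$. The process thus stops within $k$ steps.

Let $z_1,\dots,z_m$ be i.i.d.\ from $\mu$, with empirical measure $\widehat\mu$. For $I\subseteq[m]$ with $|I|\le k$, write $W(I)=W_{\{z_i:i\in I\}}$ and
\[
Y_I=\frac1m\sum_{i\notin I}\big(\mathbf 1\{z_i\in W(I)\}-\mu(W(I))\big).
\]
Applying the two facts to cliques of sample points gives $\omega(\widehat\mu)\le\omega(\mu)+2/k+k/m+\max_IY_I$. There are at most $(m+1)^k$ sets $I$, and the summands of $Y_I$ are independent and centered given $(z_i)_{i\in I}$. By Lemma~\ref{l:hoeffding},
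\[
F(\mu)-\E F(\widehat\mu)\le\frac2k+\frac km+\sqrt{\frac{k\log(m+1)}{2m}}.
\]
Taking $k=\lceil4/\epsilon\rceil$ gives $m_F(\epsilon)=\tO(\epsilon^{-3})$.

\paragraph{There is no critic.}
Fix $n$ and $D$. Let $C$ be a uniformly random maximal clique of $G_D$, and let $\mu$ be uniform on $C$, so that $F(\mu)=0$. Given $n$ samples with vertex set $S$, the posterior is uniform on the maximal cliques containing $S$.

We claim that each $v\notin S$ lies in $C$ with posterior probability at most $1/2$. Map a maximal clique $C\supseteq S\cup\{v\}$ to the other maximal clique $C'$ containing $C\setminus\{v\}$. Then $C'$ contains $S$ and omits $v$. The new vertex of $C'$ is not adjacent to $v$, since there is no clique of size $D+1$. Hence $C=\{v\}\cup(C'\cap N[v])$, the map is injective, and the claim follows.

The posterior mean $\bar\mu$ thus gives mass $1/D$ to each vertex of $S$ and at most $1/(2D)$ to every other vertex. Cliques of $G_D$ have at most $D$ vertices, so $F(\bar\mu)\ge1/2-n/(2D)$. Every procedure with outputs in $\cR$ then satisfies
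\[
\E\ip{\widehat r}\mu-\E F(\mu)=\E\ip{\widehat r}{\bar\mu}\ge\E F(\bar\mu)\ge\frac12-\frac n{2D}.
\]
Letting $D\to\infty$ proves the theorem. \qed

\section{Limits of the Transfer: Proofs of Theorem~\ref{t:quartic} and Proposition~\ref{p:convex}}

\paragraph{Construction for Theorem~\ref{t:quartic}.}
Let $\cX=\{0,1,2,\dots\}$, write $\mu_+=(\mu(j))_{j\ge1}$, and define
\[
F(\mu)=\tfrac12\big(1+\|\mu_+\|_1-\|\mu_+\|_2\big).
\]
This is the minimum of $\ip{r_z}\mu$ over $z\ge0$ with $\|z\|_2\le1$, where $r_z(0)=1/2$ and $r_z(j)=1-z_j/2$. So Assumption~\ref{a:utility} holds. Empirical minimization over $z$ has excess risk at most $\E\|\widehat\mu-\mu\|_2\le n^{-1/2}$, which bounds $n_F$.

The class $\fM$ has one environment for each integer $k\ge16$, known to the learner, and each unknown sign matrix $\theta\in\{\pm1\}^{k\times k^2}$. Put $\Delta=k^{-1/2}$ and $\mathcal A=[k]$. An episode proceeds as follows.
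\begin{enumerate}
\item From a fixed state, the agent chooses a row $j=a_1$.
\item The state is $(j,c)$, where the column $c$ is uniform in $[k^2]$. The agent chooses $a_2$.
\item The state is $(j,c,y)$, where $y\sim\mathrm{Bernoulli}\big(\frac12+\Delta(-1)^{a_2}\theta_{jc}\big)$. The outcome is $jy$, and $w_3=1$.
\item With probability $1/k$, the last state consists of $j$ and the whole row $\theta_{j\cdot}$. Otherwise it consists only of $c$ and the column $\theta_{\cdot c}$.
\end{enumerate}
A single reward can be optimized by learning one row, whereas the utility requires a constant fraction of the rows.

\paragraph{Standard RL is easy.}
Fix a normalized reward and act greedily at the last step. The column states contribute equally to all such policies, so ignoring the last step in planning costs at most $1/k$. There are three ranges of $\delta$.

If $\delta\ge3\Delta$, plan as if $y$ were a fair coin. This uses no episodes and loses at most $2\Delta+1/k\le\delta$.

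If $\delta<4/k$, choose each row $\lceil k\log(k/\delta)\rceil$ times. This reveals $\theta$ with probability at least $1-\delta$, using $\cO(\delta^{-2}\log(1/\delta))$ episodes.

Otherwise $4/\delta\le k<9/\delta^2$. The best return over the first three steps, given row $j$, has the form $v_j=k^{-2}\sum_c\psi(j,c,\theta_{jc})$ for a known function $\psi$ with values in $[0,1]$. In any episode, the statistic
\[
\mathbf 1\{\text{a column is revealed}\}\ \psi(j,c,\theta_{jc})/(1-1/k)
\]
lies in $[0,2]$ and is unbiased for $v_j$, simultaneously for all $j$. By Hoeffding's inequality, $\cO(\delta^{-2}\log(k/\delta))$ episodes estimate every $v_j$ within $\delta/4$ with probability $1-\delta/8$. Choose the empirically best row another $\lceil k\log(8/\delta)\rceil$ times. With probability $1-\delta/8$ this reveals the row, and we can act optimally within it. The expected loss is at most $1/k+\delta/2+\delta/4\le\delta$, and the number of episodes is $\cO(\delta^{-2}\log(1/\delta))$.

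\paragraph{The utility is hard.}
The policy that chooses $j$ uniformly and matches the sign $\theta_{jc}$ shows that
\begin{equation}\label{e:opt}
2F^*-1\ge(\tfrac12+\Delta)(1-\Delta)=\tfrac12+\tfrac\Delta2-\Delta^2.
\end{equation}
Draw $\theta$ uniformly and consider a learner with $B\le k^2/124$ episodes. Reveal to it, in addition, the column $c$ of every episode. Let $S$ be the set of revealed rows, so that $\E|S|\le B/k$. Given the data, the entries outside $S$ and the at most $B$ revealed columns are still uniform signs.

Let the output policy choose row $j$ with probability $q_j$, and let $p_j\in[\frac12-\Delta,\frac12+\Delta]$ be its probability of $y=1$ in that row. For $j\notin S$ we have $\E[p_j\mid\text{data}]\le\frac12+\Delta B/k^2$. Since $\lambda_{\widehat\pi}(j)=q_jp_j$,
\[
\E[2F(\lambda_{\widehat\pi})-1\mid\text{data}]\le\tfrac12+\Delta\,q(S)+\Delta B/k^2-(\tfrac12-\Delta)\|q\|_2.
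\]
Apply Cauchy--Schwarz to $q$ and the vector $\mathbf 1+4\cdot\mathbf 1_S$, and use $(1+x)^{-1/2}\ge1-x/2$:
\[
\|q\|_2\ge\frac{1+4q(S)}{\sqrt{k+24|S|}}\ge\Delta\Big(1+4q(S)-\frac{60|S|}k\Big).
\]
Because $\frac14\le\frac12-\Delta\le\frac12$, it follows that
\[
\E[2F(\lambda_{\widehat\pi})-1]\le\tfrac12-\tfrac\Delta2+\Delta^2+31\Delta B/k^2.
\]
By \eqref{e:opt}, twice the gap is at least $\Delta-2\Delta^2-\Delta/4\ge\Delta/4$. For $k=\lfloor1/(81\epsilon^2)\rfloor$ the gap therefore exceeds $\epsilon$, and $N_{\fM,F}(\epsilon)>k^2/124=\Omega(\epsilon^{-4})$. This proves Theorem~\ref{t:quartic}. \qed

\paragraph{Proof of Proposition~\ref{p:convex}:}
We use parities, as in statistical-query lower bounds \citep{blum1994}. Let $b\ge2$ and identify the arms with the nonzero vectors of $\mathbb F_2^b$. One unknown arm $a^*$ is uniform on the hyperplane $(a^*)^\perp$, and every other arm is uniform on $\mathbb F_2^b$. Let $G(\mu)=\max_{a\ne0}\mu(a^\perp)$. This utility is convex and $1$-Lipschitz, and by Lemma~\ref{l:hoeffding} its plug-in estimate needs $\cO(b/\epsilon^2)$ samples.

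Given a normalized reward $u$, let $v(x)=\max_au_2(x,a)$. The mean of $v$ on $a^\perp$ exceeds its overall mean by the Fourier coefficient $\widehat v(a)$. By Parseval's identity, at most $4/\delta^2$ arms have $|\widehat v(a)|>\delta/2$. Pull each of them $\lceil\log_2(8/\delta^3)\rceil$ times, and declare $a=a^*$ if all its outcomes lie in $a^\perp$. A false declaration has total probability at most $\delta/2$. Otherwise, either $a^*$ is found or $|\widehat v(a^*)|\le\delta/2$, and in the latter case maximizing $u_1$ loses at most $\delta/2$. This is a $\delta$-oracle.

A policy with weight $q$ on $a^*$ has $G=(1+q)/2$, so gap $1/4$ requires $\E q\ge1/2$. Take $a^*$ uniform and couple the learner with a run in which all arms are uniform. The runs agree until $a^*$ is pulled, so after $B$ episodes $\E q\le(B+1)/(2^b-1)$. Hence $B\ge2^{b-1}-2$. \qed

\section{Technical Lemmas}

We use the following three known results.

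\begin{lemma}[Hoeffding--Azuma]\label{l:hoeffding}
Let $TY$ be a sum of at most $T$ martingale differences, each conditionally supported on an interval of length one. Then $\E e^{sY}\le e^{s^2/(8T)}$ for all real $s$. Any variable obeying this bound satisfies $\PP(|Y|>t)\le2e^{-2Tt^2}$. The maximum of $M$ such variables has mean at most $\sqrt{\log M/(2T)}$.
\end{lemma}

\begin{lemma}[\citealp{fan1953}]\label{l:minimax}
Let $C$ be a compact convex subset of a Hausdorff topological vector space, and let $P$ be a convex set. If $f:C\times P\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_{c}\sup_{p}f(c,p)=\sup_{p}\min_{c}f(c,p)$.
\end{lemma}

\begin{lemma}[\citealp{js2003,js2006}]\label{l:js}
Finite flag simplicial pseudomanifolds without induced squares exist in every dimension. In terms of their $1$-skeleta, for every $D\ge2$ there is a finite graph $G_D$ with no induced $4$-cycle in which every maximal clique has $D$ vertices and every clique with $D-1$ vertices lies in exactly two maximal cliques.
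\end{lemma}

\end{document}
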